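\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bY}{\bm{Y}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Multivariate Gaussian Network Structure Learning\\ with Optimal Dependence on the Node Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
We study a Gaussian graphical model on $p$ nodes, each carrying a vector of dimension $K$. The degrees are at most $d$, every edge block of the precision matrix has Frobenius norm at least $\kappa$, and the eigenvalues are bounded above and below. We show that the minimax sample size for recovering the graph is of the order
$$dK+\frac{K\sqrt{\log p}+\log p}{\kappa^2}$$
whenever $d\ge2$ and $\kappa^2\le\min(c_0K/d,K^{1-\epsilon})$. Earlier guarantees are at least quadratic in $K$. We show that a stepwise regression attains the optimal signal threshold in polynomial time once $n\gtrsim d(K+\log p)$, and estimates the off-diagonal blocks at the minimax rate. It needs no irrepresentability condition and no preliminary variance estimator. We also show that the restriction $\kappa^2\le K^{1-\epsilon}$ cannot be dropped: very strong edges can be found from fewer than $K$ observations.

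\section{Introduction}

The edges of a Gaussian graphical model are the non-zero off-diagonal entries of its precision matrix $\Omega$, and a basic question is how many observations are needed to find them. For scalar nodes much is known. Meinshausen \& B\"uhlmann \cite{MB} selected neighborhoods by the lasso, Friedman et al.\ \cite{FHT} penalized the likelihood, and Khare et al.\ \cite{KOR} penalized a convex pseudo-likelihood. Wang et al.\ \cite{WWR} showed that order $\kappa^{-2}\log p$ observations are necessary when there are $p$ nodes and the weakest edge has strength $\kappa$. Misra et al.\ \cite{MVL} and Kelner et al.\ \cite{KKMM} obtained upper bounds that are free of the condition number.

Less is known when each node carries a vector of dimension up to $K$, so that an edge is a non-zero block $\Omega_{ij}$. Let $q$ be the number of edges, $d$ the largest degree and $\kappa$ the smallest Frobenius norm of an edge block. Kolar et al.\ \cite{KLX} proved, under an irrepresentability condition, that a group penalized likelihood recovers the graph if $n\gtrsim (d^2+\kappa^{-2})K^2\log(pK)$. They asked whether their sample size requirement can be lowered. Du \& Ghosal \cite{DG} introduced the regression based estimator \texttt{mconcord}. Their main theorem assumes bounded eigenvalues, irrepresentability, a preliminary estimator of the diagonal of $\Omega$, polynomial growth of $p$ and $K^2q=o(\sqrt{n/\log n})$. Its error bound, which is also its threshold for $\kappa$, is of larger order than $K^2q\sqrt{(\log n)/n}$. Tugnait \cite{Tug} analyzed non-convex penalties with and without irrepresentability, and in the latter case required $n\gg(pK+qK^2)\log p$. All these results find an edge by estimating the $K^2$ entries of its block, and so need $n\kappa^2\gtrsim K^2$.

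In this article we show that edges can be found well before they can be estimated. Of the conditions in \cite{DG} we keep only the bound on the eigenvalues. For $n\gtrsim d(K+\log p)$, a polynomial time procedure, different from \texttt{mconcord}, recovers the graph when
$$n\kappa^2\gtrsim K\sqrt{\log p}+\log p .$$
With no condition on $\kappa$, it estimates the off-diagonal blocks with squared error $O(q(K^2+\log p)/n)$. We prove that both rates are optimal. We also prove that order $dK$ observations are necessary unless the edges have nearly the largest possible strength. This determines the minimax sample size up to a constant factor. The contribution concerns growing $K$, and no new rate is claimed for scalar nodes.

Several ideas come from elsewhere. The threshold $\sqrt{k\log p}+\log p$ for selecting groups of size $k$ is known in the Gaussian sequence model; see Kolar et al.\ \cite{KLW} and Butucea et al.\ \cite{BMNT}. Ramdas et al.\ \cite{RISW} proved the lower bound $K/\kappa^2$ for testing the independence of one pair of vectors. In those problems there is no unknown set of correlated variables to condition on. Our algorithm is a forward-backward search, as in Zhang \cite{Zhang} and Johnson et al.\ \cite{JJR}, with a decreasing penalty, as in Xiao \& Zhang \cite{XZ}. We count candidate sets by their distance from the truth, as in Wainwright \cite{Wain}, and compare single and joint gains, as in Das \& Kempe \cite{DK}. Kong \& Valiant \cite{KV17,KV18} showed that spectral moments and residual variances can be estimated from sublinear samples, with a matching exponent for the residual variance at fixed accuracy. Proposition~\ref{sublinear} uses their moment method. Our lower bound $dK$ is a counterpart of their lower bound in which the number of matched moments must grow with the dimension.

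Section~\ref{sec:method} defines the estimator and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} derives them from six lemmas, which are established in the appendices.

\section{Method description}
\label{sec:method}

\subsection{Model and estimation procedure}

Let $V=\{1,\dots,p\}$, $p\ge2$. Node $i$ carries a vector $Y_i$ of dimension $K_i\le K$. The joint law is $\mathrm N(0,\Sigma)$, and $\Omega=\Sigma^{-1}$ has blocks $\Omega_{ij}$. The edge set is $\A=\{\{i,j\}:i\ne j,\ \Omega_{ij}\ne0\}$, and $q=|\A|$. Let $S_i$ be the set of neighbors of $i$, let $d_i=|S_i|$, and let the integer $d\ge1$ bound all $d_i$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\Sigma_{J|T}$ for the conditional covariance of $Y_J$ given $Y_T$.

We observe $n$ independent copies. For $T\subset V$ put $K_T=\sum_{j\in T}K_j$, let $\bY_T$ be the $n\times K_T$ data matrix of the nodes in $T$, and let $P_T$ be the projection on its column space. Call $T\subset V\setminus\{i\}$ \emph{admissible} if $K|T|\le n/2$. For such $T$ and $\gamma>0$ define
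\begin{equation}
\label{crit}
R_i(T)=\frac{n}{n-K_T}\,\|(I-P_T)\bY_i\|_F^2,\qquad F_{i,\gamma}(T)=R_i(T)+\gamma|T| .
\end{equation}
The factor $n/(n-K_T)$ is the classical correction for degrees of freedom, and it is what produces our rate. An irrelevant node lowers the residual sum of squares by an amount of order $K^2$. The correction removes the mean of this amount exactly, whatever the unknown error covariance. The penalty then has to dominate only a fluctuation of order $K$.

\subsection{Algorithm}

Let $n\ge2K$ and fix a tuning parameter $\lambda>0$. The following steps are carried out for each node $i$.

\smallskip
\textit{Initialization:} Set $T=\emptyset$. Let $\gamma$ be the smallest of $\lambda,2\lambda,4\lambda,\dots$ that is at least $\|\bY_i\|_F^2$.
\begin{description}
\item \textit{Step 1:} While some admissible $T'$, obtained from $T$ by adding or deleting one node, has $F_{i,\gamma}(T')<F_{i,\gamma}(T)-\gamma/2$, replace $T$ by such a $T'$.
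\item \textit{Step 2:} If $\gamma>\lambda$, halve $\gamma$ and return to Step 1. Otherwise set $\hat S_i=T$.
\item \textit{Step 3:} With $U=\hat S_i\cup\{i\}$, take the $i$th block column of $(\bY_U^T\bY_U/n)^{-1}$ and extend it by zeros outside $U$. This is the $i$th block column of a matrix $\check\Omega$.
\end{description}
The output is $\hat\Omega=(\check\Omega+\check\Omega^T)/2$ and $\hat\A=\{\{i,j\}:j\in\hat S_i\text{ or }i\in\hat S_j\}$. Neither $d$ nor $\kappa$ is an input. We call an admissible set \emph{$\gamma$-stable} if Step 1 allows no move from it.

\section{Large Sample Properties}
\label{sec:results}

Our standing assumption is Condition C1 of \cite{DG}.
\begin{itemize}
\item[(C1)] The eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, where $\Lambda>1$.
\end{itemize}
The letters $c,C$ denote positive constants that depend only on $\Lambda$ and may change from line to line. Numbered constants also depend only on $\Lambda$, but are fixed. For an error probability $\delta\in(0,1/2]$ put
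$$\ell=\log(p/\delta),\qquad \psi=K\sqrt\ell+\ell .$$
Selection of edges will require the signal condition
\begin{equation}
\label{signal}
\|\Omega_{ij}\|_F^2\ge C_2\lambda/n\quad\text{for all }\{i,j\}\in\A .
\end{equation}
The first two theorems hold for suitable constants $C_1,C_2,C_3\ge1$. They concern the exact minimizer of \eqref{crit} and the output of the algorithm, respectively.

\begin{theorem}
\label{global}
Let $n\ge2dK$ and $\lambda\ge C_1\psi$, and assume \eqref{signal}. With probability at least $1-\delta$, for every $i$ the set $S_i$ is the unique admissible minimizer of $F_{i,\lambda}$.
\end{theorem}

\begin{theorem}
\label{stepwise}
Let $n\ge C_3d(K+\ell)$ and $\lambda\ge C_1\psi$. With probability at least $1-\delta$ the algorithm has the following properties.
\begin{enumerate}
\item[(i)] (estimation consistency) Whether or not \eqref{signal} holds,
$$\sum_{i<j}\|\hat\Omega_{ij}-\Omega_{ij}\|_F^2\le \frac{Cq(K^2+\lambda)}n,\qquad \|\hat\Omega-\Omega\|_F^2\le \frac{C(p+q)(K^2+\lambda)}n .$$
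\item[(ii)] (selection consistency) If \eqref{signal} holds, then $\hat\A=\A$.
\item[(iii)] (computation) At most $Cp^2d\log n$ least squares fits are made.
\end{enumerate}
\end{theorem}

To compare with Theorem 3 of \cite{DG}, take $\delta=1/n$ and $\lambda=C_1\psi$. Since the degrees are at most $q$, the hypotheses of that theorem imply ours for large $n$. Its error bound and its signal threshold both exceed $K^2q\sqrt{(\log n)/n}$ in order. Here they become
$$\sqrt{\frac{q(K^2+\log n)}n}\qquad\text{and}\qquad\sqrt{\frac{K\sqrt{\log n}+\log n}{n}} .$$
When $K\gg\sqrt\ell$, the squared threshold is of smaller order than $K^2/n$, the squared error incurred in fitting a single block.

We next turn to optimality. Let $\mathcal P$ be the class of models satisfying (C1) with all $K_i=K$, all $d_i\le d$, and $\|\Omega_{ij}\|_F\ge\kappa>0$ on every edge. Let $n^*$ be the smallest $n$ for which some estimator equals $\A$ with probability at least $3/4$ under every model in $\mathcal P$. A block column of $\Omega$ has squared norm at most $\Lambda^2K$, so a node of degree $d$ can exist only if $d\kappa^2\le\Lambda^2K$. We impose this with a smaller constant.

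\begin{theorem}
\label{lower}
There is $c_0\in(0,1)$ such that, if $2\le d\le p-1$ and $d\kappa^2\le c_0K$, then
$$\text{(i)}\quad n^*\ge\frac{K\sqrt{\log p}+\log p}{40\kappa^2},\qquad\qquad \text{(ii)}\quad n^*\ge c\,(dK)^{1-C/\log(K/\kappa^2)} .$$
\end{theorem}

\begin{theorem}
\label{minimax}
Assume the conditions of Theorem~\ref{lower}, and let $\kappa^2\le K^{1-\epsilon}$ for some $\epsilon\in(0,1]$. Then, with constants depending only on $\Lambda$ and $\epsilon$,
$$n^*\asymp dK+\frac{K\sqrt{\log p}+\log p}{\kappa^2}.$$
The exact minimizer of \eqref{crit} attains this order. The algorithm attains it if $K\ge\log p$ or $d\kappa^2\le1$, and attains it within a factor $\sqrt{\log p}$ in all cases.
\end{theorem}

We do not know whether the last factor can be avoided in polynomial time. The next result shows that the condition on $K^{1-\epsilon}$ cannot be omitted.

\begin{proposition}
\label{sublinear}
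Under the conditions of Theorem~\ref{lower}, with $\alpha=\kappa^2/K$, we have $n^*\le\alpha^{-C}K^{1-c/\log(1/\alpha)}\log p$.
\end{proposition}

Thus for fixed small $\alpha$ and $p$ at most a power of $K$, the sample size is $K^{1-\Theta(1/\log(1/\alpha))}$ as $K\to\infty$, which is less than the dimension of one node. We have not determined the constant in this exponent. Lastly, for $\lambda=C_1\psi$ and fixed $\delta$, the first rate in Theorem~\ref{stepwise}(i) is optimal already for $d=1$.

\begin{proposition}
\label{estlower}
Let $p\ge C$, $1\le q\le p/4$ and $n\ge K+\log p$. For every estimator $\tilde\Omega$ there is a model satisfying (C1), with all $K_i=K$ and $q$ disjoint edges, under which $\sum_{i<j}\|\tilde\Omega_{ij}-\Omega_{ij}\|_F^2\ge cq(K^2+\log p)/n$ with probability at least $1/2$.
\end{proposition}

\section{Proof of the theorems}
\label{sec:proofs}

When the node $i$ is fixed we write $S,R,F_\gamma$ for $S_i,R_i,F_{i,\gamma}$. For $T\subset V\setminus\{i\}$ put
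$$m_1=|S\setminus T|,\quad m_2=|T\setminus S|,\quad m=m_1+m_2,\quad u=n\sum_{j\in S\setminus T}\|\Omega_{ji}\|_F^2 .$$
For an integer $s\ge d$, let $\mathcal E_s$ be the event that the singular values of $\bY_U\Sigma_{UU}^{-1/2}$ lie in $[\sqrt n/2,2\sqrt n]$ whenever $1\le|U|\le2s$. The upper bounds rest on three lemmas, whose constants do not depend on $s$.

\begin{lemma}
\label{compare}
If $n\ge2dK$, then with probability at least $1-\delta/10$, for all $i$ and all admissible $T$,
$$cu-Cm\psi\le R(T)-R(S)\le Cu+Cm\psi .$$
\end{lemma}

\begin{lemma}
\label{stable}
Let $C_1,C_4$ be large and $n\ge C_4s(K+\ell)$. With probability at least $1-\delta/5$, the event $\mathcal E_s$ occurs and, for all $i$ and all $\gamma\ge C_1\psi$, every $\gamma$-stable $T$ with $|T|\le s$ satisfies $m_2\le Cm_1$ and $u\le C\gamma m_1$.
\end{lemma}

\begin{lemma}
\label{refit}
Let $n\ge C_4s(K+\ell)$. The following holds on $\mathcal E_s$, apart from an event of probability at most $\delta/10$. For all $i$ and $|T|\le s$, with $U=T\cup\{i\}$, the $i$th block column of $(\bY_U^T\bY_U/n)^{-1}-\Sigma_{UU}^{-1}$ has squared Frobenius norm at most $C\{(|T|+1)K^2+(m+1)\ell\}/n$.
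\end{lemma}

Theorem~\ref{lower}(i) uses the following integral.

\begin{lemma}
\label{molien}
If $O$ is uniform on the orthogonal group $\mathrm O(K)$ and $0\le x\le1/2$, then $\E\det(I-xO)^{-n}\le\exp\{2\min(nKx,n^2x^2)\}$.
\end{lemma}

For Theorem~\ref{lower}(ii) we hide the edge $\{1,2\}$ behind $d-1$ common neighbors. Put $\alpha=\kappa^2/K$ and $D=(d-1)K$, and suppose that
\begin{equation}
\label{regime}
2\le d\le p-1,\qquad 1/D\le\alpha\le c_0/d,\qquad K^2\ge C_5\log p ,
\end{equation}
where $c_0$ is small and $C_5$ is large. In particular $D$ is large. Fix $\tau\in(0,1/2)$ with $(1-\tau)(1-\sqrt2\tau)^2\ge1/\Lambda$, and set
$$L=\Big\lfloor\frac{\log(1/\alpha)}{4\log(4e/\tau)}\Big\rfloor,\qquad r=\min\Big\{K,\Big\lfloor\frac D{8(L+2)}\Big\rfloor\Big\}.$$
Then $\max\{1,c\log(1/\alpha)\}\le L\le\log(1/\alpha)\le\log D$ and $r\ge\min\{K,D/(48L)\}$.

For $k=0,\dots,L$ let $g_k=1-\tau k/L$ and $a_k=\prod_{k'\ne k}g_{k'}/(g_{k'}-g_k)$. Lagrange interpolation gives $\sum_ka_kf(g_k)=f(0)$ for polynomials of degree at most $L$. Also
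$$\sum_k|a_k|\le\sum_k\frac{(L/\tau)^L}{k!(L-k)!}\le(2e/\tau)^L .$$
Hence the numbers $b_k=\tau^2a_k/\sum_{k'}|a_{k'}|$ satisfy
\begin{equation}
\label{moments}
\sum_k|b_k|=\tau^2,\qquad \sum_kb_k\ge\tau^2\Big(\frac\tau{2e}\Big)^L,\qquad \sum_kb_kg_k^j=0\quad(1\le j\le L).
\end{equation}
For $\theta\in[0,1]$ let $w_k(\theta)=|b_k|+\theta b_k\ge0$. Let $(Y_1,Y_2)\sim\mathrm N(0,I_{2K})$ and $v_a^\pm=(Y_{1a}\pm Y_{2a})/\sqrt2$ for $1\le a\le r$. Define $X\in\mathbb R^D$ by listing its coordinates, each with its own independent standard normal variable $z$:
\begin{enumerate}
\item[(a)] $\sqrt{g_k}\,(z+\sqrt{w_k(\theta)}\,v_a^+)$, for $1\le a\le r$ and $0\le k\le L$;
\item[(b)] $z+\tau v_a^-$, for $1\le a\le r$;
\item[(c)] $\sqrt{g_k}\,z$, for $0\le k\le L$;
\item[(d)] $N=\lceil D/4\rceil$ coordinates of the form $z$;
\item[(e)] all remaining coordinates, of the form $\sqrt{1-\tau}\,z$.
\end{enumerate}
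Types (a)--(c) use at most $2r(L+2)\le D/4$ coordinates, so at least $D/4$ have type (e). Draw $O$ uniformly from $\mathrm{SO}(D)$ and split $OX$ into $Y_3,\dots,Y_{d+1}$. All other nodes are independent standard normal. Call this model $M(\theta,O)$, and let $\mathsf P_\theta$ be the law of $n$ observations from it, averaged over $O$.

\begin{lemma}
\label{member}
Assume \eqref{regime} and let $\theta\in\{0,1\}$. Then $M(\theta,O)\in\mathcal P$ with probability at least $0.95$, and $\{1,2\}$ is an edge if and only if $\theta=1$.
\end{lemma}

\begin{lemma}
\label{tv}
Assume \eqref{regime} and $n<D$. The total variation distance between $\mathsf P_0$ and $\mathsf P_1$ is at most $D^4\{C(n+L)/D\}^{L/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{global}]
The set $S$ is admissible, and \eqref{signal} gives $u\ge C_2\lambda m_1$. On the event of Lemma~\ref{compare},
$$F_\lambda(T)-F_\lambda(S)\ge m_1(cC_2\lambda-\lambda-C\psi)+m_2(\lambda-C\psi).$$
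This is positive for $T\ne S$ if $C_1$ and $C_2$ are large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stepwise}]
We work on the events of Lemmas~\ref{compare}--\ref{refit}, with $s$ chosen below. Let $\gamma\ge\lambda$. A $2\gamma$-stable set $T_0$ with $|T_0|\le s$ has $|T_0|+m\le Cd_i$ and $u\le C\gamma d_i$, by Lemma~\ref{stable}. So Lemma~\ref{compare} gives
\begin{equation}
\label{start}
F_\gamma(T_0)-R(S)\le C_6\gamma d_i ,
\end{equation}
where $C_6$ does not depend on $s$. For large $C_1$, Lemma~\ref{compare} also gives, for every admissible $T$,
\begin{equation}
\label{floor}
F_\gamma(T)-R(S)\ge\gamma|T|-C(|T|+d_i)\psi\ge\gamma(|T|-d_i)/2 .
\end{equation}
Choose $s=\lceil2C_6+1\rceil d$ and $C_3=\lceil2C_6+1\rceil C_4$.

Suppose that Step 1 at level $\gamma$ starts from such a $T_0$. Each move lowers $F_\gamma$ by more than $\gamma/2$. By \eqref{start} and \eqref{floor}, there are at most $s$ moves, and every set visited has at most $(2C_6+1)d_i\le s$ elements. The last set is $\gamma$-stable, so it is a valid $T_0$ for level $\gamma/2$. At the first level $\emptyset$ is $2\gamma$-stable, because $R(\emptyset)\le\gamma$ and $R\ge0$. By induction, $\hat S_i$ is $\lambda$-stable and $|\hat S_i|\le(2C_6+1)d_i$.

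On $\mathcal E_s$ we have $\|\bY_i\|_F^2\le4\Lambda nK\le4\Lambda n\lambda$, so there are at most $C\log n$ levels. Searching for a move takes at most $p$ fits. This proves (iii).

For $T=\hat S_i$, Lemma~\ref{stable} gives $u\le C\lambda m_1$ and $m_2\le Cm_1$. Under \eqref{signal} we also have $u\ge C_2\lambda m_1$. If $C_2>C$, then $m_1=m_2=0$, which proves (ii).

For (i), let $U=\hat S_i\cup\{i\}$. We have $\|\Omega_{U^ci}\|_F^2=u/n\le C\lambda d_i/n$. Since
$$\Sigma_{UU}^{-1}=\Omega_{UU}-\Omega_{UU^c}(\Omega_{U^cU^c})^{-1}\Omega_{U^cU},$$
the $i$th block column of $\Sigma_{UU}^{-1}$ is within $\Lambda^2\|\Omega_{U^ci}\|_F$ of $\Omega_{Ui}$. Together with Lemma~\ref{refit} and $\ell\le\lambda$, this yields
$$\sum_{j\in V}\|\check\Omega_{ji}-\Omega_{ji}\|_F^2\le C(d_i+1)(K^2+\lambda)/n .$$
Summing over $i$ gives the second bound, because symmetrization does not increase the error. If $d_i=0$, then $\hat S_i=\emptyset$ and the terms with $j\ne i$ vanish. Summing over the other nodes gives the first bound.
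\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $n=n^*$ and $\alpha=\kappa^2/K$.

(i) We compare $\Sigma=I$ with a mixture. Choose one of $\lfloor p/2\rfloor$ fixed disjoint pairs $\{i,j\}$ uniformly, and alter the identity by setting $\Sigma_{ij}=\Sigma_{ji}^T=\sqrt\alpha\,O$, with $O$ uniform on $\mathrm O(K)$. The new eigenvalues are $1\pm\sqrt\alpha$, and $\Omega_{ij}=-\sqrt\alpha\,O/(1-\alpha)$. So the model is in $\mathcal P$ for small $c_0$.

Under the identity, the product of the likelihood ratios of $\Sigma$ and $\Sigma'$ has mean $\det\{I-(\Sigma-I)(\Sigma'-I)\}^{-n/2}$. This equals $1$ for different pairs and $\det(I-\alpha O^TO')^{-n}$ for the same pair. The chi-square divergence of the mixture is therefore
$$\chi^2=\frac{\E\det(I-\alpha O)^{-n}-1}{\lfloor p/2\rfloor}.$$
If (i) fails, then $n\kappa^2\le\max(K\sqrt{\log p},\log p)/20$, and Lemma~\ref{molien} gives $\chi^2\le(p^{1/10}-1)/\lfloor p/2\rfloor\le1/5$. The total variation distance is then at most $\sqrt{\chi^2}/2<1/2$. This contradicts the definition of $n^*$.

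(ii) If $\alpha<1/D$, then (i) gives $n\ge D/40$. If $K^2<C_5\log p$, it gives $n\ge d\log p/(40K)\ge dK/(40C_5)$. Since $D\ge dK/2$, we may assume \eqref{regime} and $n<D$. By Lemma~\ref{member}, a successful estimator declares the edge $\{1,2\}$ with probability at most $0.3$ under $\mathsf P_0$ and at least $0.7$ under $\mathsf P_1$. Lemma~\ref{tv} now gives $D^4\{C(n+L)/D\}^{L/2}\ge0.4\ge1/D$, that is, $n+L\ge cD^{1-10/L}$. By (i), $L\le1/\alpha\le40n$. The claim follows from $L\ge c\log(1/\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
We have $\log(K/\kappa^2)\ge\max(\log d,\epsilon\log K)\ge(\epsilon/2)\log(dK)$. So Theorem~\ref{lower}(ii) gives $n^*\ge ce^{-2C/\epsilon}dK$, and Theorem~\ref{lower}(i) supplies the other term. Theorem~\ref{global} with $\delta=1/4$ and $\lambda=C_1\psi$ gives the upper bound. Theorem~\ref{stepwise} needs in addition $n\ge Cd\log p$. If $K\ge\log p$ or $d\kappa^2\le1$, then $d\log p\le dK+\kappa^{-2}\log p$. In all cases $dK+\kappa^{-2}\log p\ge d(K+K^{-1}\log p)\ge2d\sqrt{\log p}$.
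\end{proof}

\begin{proof}[Proof of Proposition~\ref{sublinear}]
Fix $i$ and let $h(T)=\log\det\Sigma_{i|T}$. By \eqref{xi} in Appendix A, $\Sigma_{i|T}=\Omega_{ii}^{-1}+\Xi$ with $\Xi\succeq0$. Here $\Xi=0$ if $T\supset S$, and $\tr\Xi\ge\Lambda^{-3}\kappa^2$ otherwise. In the second case, concavity of $\log\det$ gives
$$h(T)-h(S)\ge\tr(\Sigma_{i|T}^{-1}\Xi)\ge\eta:=\Lambda^{-4}\alpha K .$$
Suppose that $\log\det\Sigma_{UU}$ is estimated within $\eta/10$ for all $|U|\le d+1$. Taking differences gives estimates $\hat h(T)$ within $\eta/5$ for $|T|\le d$. Then $S$ is the intersection of those $T$ for which $\hat h(T)\le\min\hat h+\eta/2$. It remains to construct such estimates.

Fix $U$, so that $K_U\le2K/\alpha$. Put $A=I-\Sigma_{UU}/\Lambda$. Then $\|A\|\le1-\Lambda^{-2}$ and
$$\log\det\Sigma_{UU}=K_U\log\Lambda-\sum_{k\ge1}\tr(A^k)/k .$$
Stopping the series at $L'=\lceil C\log(1/\alpha)\rceil$ costs at most $\eta/20$. Take $L'$ independent batches of size $n_0=\lceil4K^{1-1/L'}/\alpha\rceil$. Their sample covariances give unbiased estimates $A+N_1,\dots,A+N_{L'}$ of $A$. The Gaussian fourth moment formula gives, for any fixed matrix $M$,
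$$\E N_k^2\preceq(2K_U/n_0)I,\qquad \E\{\tr(N_kM)\}^2\le2\|M\|_F^2/n_0 .$$
Expand $\tr\{(A+N_1)\cdots(A+N_k)\}$ into $2^k$ terms. They are uncorrelated, and a term with $j\ge1$ noise factors has mean zero and variance at most $(2K_U/n_0)^j\le K^{j/L'}\le K$. So the truncated series has an unbiased estimator with variance at most $L'^22^{L'}K$. An average of $\alpha^{-C}$ copies is within $\eta/20$ of the truncated series with probability at least $3/4$. The median of $Cd\log p$ such averages has this accuracy for all $U$ at once with probability at least $3/4$. The same batches serve every $U$, and $d\le1/\alpha$, so the total sample size is as claimed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{estlower}]
Put $H=q(K^2+\log p)$ and $\alpha=c_1H/(nqK)\le c_1$, with $c_1$ small. Draw an injection $\pi$ of $\{1,\dots,q\}$ into $\{q+1,\dots,p\}$ and $O_1,\dots,O_q\in\mathrm{SO}(K)$, uniformly and independently. Alter the identity by setting $\Sigma_{i,\pi(i)}=\Sigma_{\pi(i),i}^T=\sqrt\alpha\,O_i$. The loss between two such models is
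$$\frac{2\alpha(qK-Z)}{(1-\alpha)^2},\qquad Z=\sum_{i:\pi(i)=\pi'(i)}\tr(O_i^TO_i').$$
Fix the primed model. The event $Z\ge qK/2$ needs at least $q/2$ agreements of $\pi$ with $\pi'$, so its probability is at most $2^q(2/p)^{q/2}$. For $K\ge3$ it is also at most $e^{-cqK^2}$, since the traces are independent, centered and sub-Gaussian by Lemma~\ref{facts}(iv). Hence any ball of squared radius $\alpha qK/4$ has prior mass at most $e^{-cH}$. The Kullback--Leibler divergence of each $n$-sample law from that under the identity is at most $nqK\alpha=c_1H$. By Fano's inequality, the loss is at most $\alpha qK/4$ with probability at most $(c_1H+\log2)/(cH)\le1/2$.
\end{proof}

\appendix
\section*{Appendix A. Proof of the lemmas}

For a pair $(i,T)$ put $t=8\ell\max(m,1)$. At most $p^m$ sets are at distance $m$ from $S$. So if each pair has an exceptional event of probability at most $20e^{-t}$, their union has probability at most
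\begin{equation}
\label{union}
20p\Big(e^{-8\ell}+\sum_{m\ge1}p^me^{-8m\ell}\Big)\le60p^2(\delta/p)^8\le\delta/10 .
\end{equation}
Write $\bY_i=\mu+\bm E$, where $\mu=\sum_{j\in S}\bY_jB_j$ and $B_j=-\Omega_{ji}\Omega_{ii}^{-1}$. The rows of $\bm E$ are independent $\mathrm N(0,\Omega_{ii}^{-1})$ and independent of the data at the other nodes. With $J=S\setminus T$, we have $\Lambda^{-2}u\le n\|B_J\|_F^2\le\Lambda^2u$ and
\begin{equation}
\label{xi}
\Sigma_{i|T}=\Omega_{ii}^{-1}+\Xi,\qquad \Xi=B_J^T\Sigma_{J|T}B_J\preceq\Lambda I,\qquad \Lambda^{-3}u\le n\tr\Xi\le\Lambda^3u .
\end{equation}
Here we used $\Sigma_{i|T}\preceq\Sigma_{ii}$ and the fact that Schur complements inherit eigenvalue bounds.

Put $\Delta=\|(I-P_T)\mu\|_F^2$, $c_T=n/(n-K_T)$ and $M_T=c_T(I-P_T)$. For admissible sets, almost surely,
$$R(T)=\tr(\bY_i^TM_T\bY_i),\quad \tr M_T=n,\quad 1\le c_T\le2,\quad |c_T-c_{T'}|\le4|K_T-K_{T'}|/n .$$

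\begin{proof}[Proof of Lemma~\ref{compare}]
We may assume $m\ge1$. Given $\bY_T$, the variable $\Delta=\|(I-P_T)\bY_JB_J\|_F^2$ is a sum of independent $\chi^2_{n-K_T}$ variables weighted by the eigenvalues of $\Xi$. Its mean is $\bar\Delta=(n-K_T)\tr\Xi$. By Lemma~\ref{facts}(i), with probability at least $1-2e^{-t}$,
$$|\Delta-\bar\Delta|\le2\sqrt{\Lambda\bar\Delta t}+2\Lambda t\le\bar\Delta/2+4\Lambda t .$$
By \eqref{xi}, this gives $cu-Ct\le\Delta\le Cu+Ct$.

The matrix $A=M_T-M_S=c_T(P_S-P_T)+(c_T-c_S)(I-P_S)$ has trace zero and $\|A\|\le2$. Since $P_S-P_T$ is the difference of the projections $P_S-P_{S\cap T}$ and $P_T-P_{S\cap T}$, we have $\|P_S-P_T\|_F^2\le mK$. Using $mK\le n$, we get $\|A\|_F\le2\sqrt{mK}+4mK/\sqrt n\le6\sqrt{mK}$. Also $A\mu=c_T(I-P_T)\mu$. Apply Lemma~\ref{quad} conditionally on the other nodes. With probability at least $1-4e^{-t}$,
$$|R(T)-R(S)-c_T\Delta|\le C(\sqrt{\Delta t}+K\sqrt{mt}+t)\le\Delta/2+Cm\psi .$$
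The two bounds and \eqref{union} complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{stable}]
For large $C_4$ we have $\sqrt{2sK}\le\sqrt n/4$. By Lemma~\ref{facts}(iii), $\mathcal E_s$ fails with probability at most $2p^{2s}e^{-n/32}\le\delta/10$. On $\mathcal E_s$, the eigenvalues of $\bY_U^T\bY_U$ lie in $[n/(4\Lambda),4\Lambda n]$ for $|U|\le2s$. Put $\rho=16\Lambda^2$.

Fix $T$ with $|T|\le s$ and $m\ge1$. Every set obtained from $T$ by one move is admissible. We add up all moves toward $S$, since the fluctuation of a single move need not be $O(\psi)$ uniformly in $T$. Define the matrices of trace zero
$$A_+=\sum_{j\in S\setminus T}(M_T-M_{T\cup\{j\}}),\qquad A_-=\sum_{j\in T\setminus S}(M_{T\setminus\{j\}}-M_T).$$
Let $\Pi_j=P_{T\cup\{j\}}-P_T$ in the first sum and $\Pi_j=P_T-P_{T\setminus\{j\}}$ in the second. Then $A_\pm=H_\pm-\varepsilon_\pm(I-P_T)$, where $H_\pm$ is a combination of the corresponding $\Pi_j$ with coefficients in $[1,2]$. For large $C_4$ we have $0\le\varepsilon_\pm\le4mK/n\le1/(2\rho)$.

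Put $\Pi_+=P_{S\cup T}-P_T$ and $\Pi_-=P_T-P_{S\cap T}$. On $\mathcal E_s$ we claim that
\begin{equation}
\label{frame}
\rho^{-1}\Pi_\pm\preceq H_\pm\preceq2\rho\,\Pi_\pm .
\end{equation}
For the plus sign apply Lemma~\ref{proj} to $(I-P_T)\bY_J$, whose Gram matrix is a Schur complement in $\bY_{S\cup T}^T\bY_{S\cup T}$. For the minus sign let $Z=\bY_T(\bY_T^T\bY_T)^{-1}$. As $Z^T\bY_T=I$, the blocks of $Z$ indexed by any $J'\subset T$ span the range of $P_T-P_{T\setminus J'}$. Apply Lemma~\ref{proj} to the blocks indexed by $T\setminus S$, whose Gram matrix is a principal submatrix of $(\bY_T^T\bY_T)^{-1}$. This proves \eqref{frame}.

Now $\Pi_\pm\mu=\Pi_\pm\bY_JB_J$ and $\Pi_+\mu=(I-P_T)\mu$. So on $\mathcal E_s$ we have $cu\le\Delta=\|\Pi_+\mu\|_F^2\le Cu$ and $\|\Pi_-\mu\|_F^2\le Cu$. Both $\Pi_\pm$ have rank at most $mK$. It follows from \eqref{frame} that
\begin{gather*}
\tr(\mu^TA_+\mu)\ge\Delta/(2\rho)\ge cu,\qquad \tr(\mu^TA_-\mu)\le Cu,\\
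\|A_\pm\|\le C,\qquad \|A_\pm\|_F\le C\sqrt{mK},\qquad\|A_\pm\mu\|_F\le C\sqrt u .
\end{gather*}
Apply Lemma~\ref{quad} to $A_\pm$ conditionally on the other nodes, use \eqref{union}, and then intersect with $\mathcal E_s$. With probability at least $1-\delta/5$, for all $i$ and $|T|\le s$,
$$\tr(\bY_i^TA_+\bY_i)\ge cu-Cm\psi,\qquad \tr(\bY_i^TA_-\bY_i)\le Cu+Cm\psi .$$
If $T$ is $\gamma$-stable, each addition lowers $R$ by at most $3\gamma/2$ and each deletion raises $R$ by at least $\gamma/2$. Hence
$$u\le C\gamma m_1+Cm\psi,\qquad \gamma m_2\le Cu+Cm\psi .$$
Since $\psi\le\gamma$, these give $\gamma m_2\le C\gamma m_1+C\psi m_2$. For large $C_1$ we get $m_2\le Cm_1$, and then $u\le C\gamma m_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{refit}]
Let $G=\bY_U\Sigma_{UU}^{-1/2}$. The difference of the two inverses is
$$\Sigma_{UU}^{-1/2}(G^TG)^{-1}(nI-G^TG)\Sigma_{UU}^{-1/2}.$$
Choose an orthogonal matrix $(O_1,O_2)$ such that $O_1$ spans the $i$th block column of $\Sigma_{UU}^{-1/2}$. On $\mathcal E_s$, the norm to be bounded is at most $(4\Lambda/n)\|(G^TG-nI)O_1\|_F$. The matrices $G_1=GO_1$ and $G_2=GO_2$ are independent standard Gaussian. Let $P$ project on the column space of $G_1$, and let $f^2=\sum_a(\sigma_a-\sqrt n)^2$, where $\sigma_a$ are the singular values of $G_1$. On $\mathcal E_s$,
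$$\|(G^TG-nI)O_1\|_F^2=\|G_1^TG_1-nI\|_F^2+\|G_1^TG_2\|_F^2\le9nf^2+4n\|PG_2\|_F^2 .$$
The function $f$ is $1$-Lipschitz in $G_1$, and $\E f^2\le\E\|G_1^TG_1-nI\|_F^2/n=K_i(K_i+1)$. Also $\|PG_2\|_F^2\sim\chi^2_{K_iK_T}$. By Lemma~\ref{facts}(i) and (ii), the right side is at most $Cn\{(|T|+1)K^2+t\}$ with probability at least $1-3e^{-t}$. Now use \eqref{union}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{molien}]
First, $\det(I-xO)^{-n}\le(1-x)^{-nK}\le e^{2nKx}$. For the other bound we use Molien's formula. The coefficient of $x^k$ in $\det(I-xO)^{-n}$ is the trace of the action of $O$ on homogeneous polynomials of degree $k$ in $n$ vectors of $\mathbb R^K$. Its mean is the dimension of the space of invariant polynomials of that degree. By the first fundamental theorem for the orthogonal group (Weyl \cite{Weyl}), the invariants are generated by the $n(n+1)/2$ inner products. Hence $\E\det(I-xO)^{-n}\le(1-x^2)^{-n(n+1)/2}\le e^{2n^2x^2}$.
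\end{proof}

\begin{proof}[Proof of Lemma~\ref{member}]
The vector $(Y_1,Y_2,X)$ arises from a standard normal vector by applying a matrix $I+B$ and then a diagonal matrix with entries in $[\sqrt{1-\tau},1]$. The matrix $B$ maps the orthonormal directions $v_a^\pm$ to vectors with disjoint supports and squared norms at most $2\tau^2$, and vanishes on their orthogonal complement. So $\|B\|\le\sqrt2\tau$, and (C1) holds by the choice of $\tau$. All edges lie among $d+1$ nodes, so the degrees are at most $d$.

The quadratic form of the precision matrix of $(Y_1,Y_2,X)$ is $\|Y_1\|^2+\|Y_2\|^2+\sum z^2$, with each $z$ solved from (a)--(e). We read off three facts.
\begin{itemize}
\item $\Omega_{12}$ is diagonal, with $r$ entries equal to $\{\sum_kw_k(\theta)-\tau^2\}/2=\theta\sum_kb_k/2$ and the others zero. It is unchanged by $O$.
\item $\|\Omega_{X1}\|_F^2$ and $\|\Omega_{X2}\|_F^2$ are at least $r\tau^2/2$, because of type (b).
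\item $\Omega_{XX}$ is diagonal, with at least $D/4$ entries equal to $1$ and at least $D/4$ equal to $1/(1-\tau)$. Its traceless part $\Omega_0$ thus has $\|\Omega_0\|_F^2\ge cD$.
\end{itemize}
For $\theta=0$ we have $\Omega_{12}=0$. For $\theta=1$, \eqref{moments} and $r\ge K/(48L)$ give
$$\|\Omega_{12}\|_F^2\ge cK(\tau/(4e))^{2L}\ge cK\sqrt\alpha\ge\kappa^2$$
when $c_0$ is small.

There are at most $d^2$ other pairs among the first $d+1$ nodes. Let $f(O)$ be the Frobenius norm of the block of one of them. For a block of $O\Omega_{X1}$, we have $\E f^2=(K/D)\|\Omega_{X1}\|_F^2$, and similarly for node $2$. The matrix $O\Omega_0O^T$ is isotropic in the space of traceless symmetric matrices, of dimension $(D-1)(D+2)/2$. So its off-diagonal blocks have $\E f^2=K^2\|\Omega_0\|_F^2/\{(D-1)(D+2)\}$. In each case $\E f^2\ge cKr/D$, and $f$ is $2\Lambda$-Lipschitz.

By Lemma~\ref{facts}(iv), $\mathrm{Var}(f)\le C/D$, and if $Kr$ is large then $f^2\ge cKr/D$ with probability at least $1-2e^{-cKr}$. Either $Kr=K^2\ge C_5\log d$, or $Kr\ge KD/(48\log D)$ with $D\ge d$. So $2d^2e^{-cKr}\le0.05$ when $C_5$ is large. Finally, $r/D\ge\min\{1/d,1/(48L)\}$, while $\alpha d\le c_0$ and $\alpha L\le\alpha\log(1/\alpha)\le\sqrt{c_0}$. Hence $cKr/D\ge\alpha K=\kappa^2$ for small $c_0$.
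\end{proof}

\begin{proof}[Proof of Lemma~\ref{tv}]
Let $\bm X$ be the $n\times D$ data matrix of $X$, and let $W_\theta=\bm X\bm X^T$. Since $n<D$, two matrices with the same $\bm X\bm X^T$ differ by right multiplication by an element of $\mathrm{SO}(D)$. So the law of $\bm XO^T$ given $(\bY_1,\bY_2,\bm X)$ depends only on $W_\theta$. It suffices to bound the mean distance between the laws $\nu_0,\nu_1$ of $W_0,W_1$ given $(\bY_1,\bY_2)$. We condition on $(\bY_1,\bY_2)$, which makes the columns of $\bm X$ independent. Let $\bm v_a\in\mathbb R^n$ hold the observations of $v_a^+$.

For $H\succeq0$ put $\Phi_\theta(H)=\E e^{-\tr(HW_\theta)/2}$ and $Q_g=gH(I+gH)^{-1}$. A column $\sqrt g(\bm z+\sqrt w\,\bm v)$ contributes the factor $\det(I+gH)^{-1/2}\exp(-w\,\bm v^TQ_g\bm v/2)$ to $\Phi_\theta$. Therefore
$$\partial_\theta\Phi_\theta(H)=-\frac12\Phi_\theta(H)\sum_{a=1}^r\bm v_a^T\Big(\sum_kb_kQ_{g_k}\Big)\bm v_a .$$
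Iterating the identity $Q_g=gQ_1+(1-g)Q_1Q_g$ gives
$$Q_g=\sum_{j=1}^Lg(1-g)^{j-1}Q_1^j+(1-g)^LQ_1^LQ_g .$$
By \eqref{moments} the first $L$ terms cancel, so that $\sum_kb_kQ_{g_k}=\sum_kb_k(1-g_k)^LQ_1^LQ_{g_k}$.

We now express this derivative as the Laplace transform of a small signed measure. Let $\bm z_1,\dots,\bm z_N$ be the columns of type (d), and let $\sqrt{g_k}\,\bm z_k'$ be those of type (c). Let $\Psi$ be the average of $\prod_{l=1}^L(I-\bm z_{j_l}\bm z_{j_l}^T)$ over ordered $L$-tuples of distinct indices, and put
$$\zeta=-\frac12\sum_{a=1}^r\sum_kb_k(1-g_k)^L\,\bm v_a^T\Psi(I-\bm z_k'\bm z_k'^T)\bm v_a .$$
After reweighting by $e^{-\tr(HW_\theta)/2}/\Phi_\theta(H)$, the columns remain independent. For a column $\sqrt g\,\bm z$, the vector $\bm z$ then has covariance $(I+gH)^{-1}$, so $I-\bm z\bm z^T$ has mean $Q_g$. Hence $\partial_\theta\Phi_\theta(H)=\E\{\zeta e^{-\tr(HW_\theta)/2}\}$. A finite signed measure on the positive semidefinite cone is determined by its Laplace transform. Thus for every Borel set $\mathcal B$,
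$$\nu_1(\mathcal B)-\nu_0(\mathcal B)=\int_0^1\E\{\zeta\,\mathbf 1(W_\theta\in\mathcal B)\}\,d\theta .$$
Averaging over $(\bY_1,\bY_2)$, we see that the required distance is at most $\E|\zeta|$. We have $\E\|\bm v_a\|^2=n$ and $\E\|I-\bm z_k'\bm z_k'^T\|_F^2=n(n+1)$. By independence, $\E|\zeta|\le rn(n+1)\E\|\Psi\|_F\le D^3\,\E\|\Psi\|_F$. Lemma~\ref{ustat} with $N\ge D/4$ finishes the proof.
\end{proof}

\section*{Appendix B. Auxiliary results}

The first lemma collects known inequalities. Parts (i) and (ii) are Example 2.12 and Theorem 5.6 of Boucheron et al.\ \cite{BLM}. Part (iii) is Theorem II.13 of Davidson \& Szarek \cite{DS}, and part (iv) follows from Theorem 5.17 of Meckes \cite{Meckes}.

\begin{lemma}
\label{facts}
Let $t>0$ and let $z$ be a standard normal vector.
\begin{enumerate}
\item[(i)] For real $a_k$, $|\sum_ka_k(z_k^2-1)|\le2\|a\|_2\sqrt t+2\|a\|_\infty t$ with probability at least $1-2e^{-t}$.
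\item[(ii)] If $f$ is $1$-Lipschitz, then $f(z)\le\E f(z)+\sqrt{2t}$ with probability at least $1-e^{-t}$.
\item[(iii)] For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix are within $\sqrt k+\sqrt{2t}$ of $\sqrt n$ with probability at least $1-2e^{-t}$.
\item[(iv)] If $O$ is uniform on $\mathrm{SO}(D)$, $D\ge3$, and $f$ is $1$-Lipschitz in the Frobenius norm, then $\mathrm P(|f(O)-\E f(O)|\ge t)\le2e^{-cDt^2}$, with $c$ absolute.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{quad}
Let $A$ be a fixed symmetric $n\times n$ matrix of trace zero. Let $Y=\mu+\bm E$ have at most $K$ columns, where $\mu$ is fixed and $\bm E$ has independent $\mathrm N(0,\Gamma)$ rows with $\Gamma\preceq\Lambda I$. With probability at least $1-4e^{-t}$,
$$|\tr(Y^TAY)-\tr(\mu^TA\mu)|\le C\big(\sqrt t\,\|A\mu\|_F+\sqrt{Kt}\,\|A\|_F+t\|A\|\big).$$
\end{lemma}

\begin{proof}
The cross term $2\tr(\bm E^TA\mu)$ is centered normal with variance at most $4\Lambda\|A\mu\|_F^2$. The term $\tr(\bm E^TA\bm E)$ is a quadratic form in a standard normal vector with matrix $\Gamma\otimes A$. This matrix has trace zero, Frobenius norm at most $\Lambda\sqrt K\|A\|_F$ and operator norm at most $\Lambda\|A\|$. Apply Lemma~\ref{facts}(i).
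\end{proof}

\begin{lemma}
\label{proj}
Let $Z$ have column blocks $Z_j$, and let the eigenvalues of $Z^TZ$ lie in $[a,\rho a]$ with $a>0$. If $\Pi$ and $\Pi_j$ project on the column spaces of $Z$ and $Z_j$, then $\rho^{-1}\Pi\preceq\sum_j\Pi_j\preceq\rho\Pi$.
\end{lemma}

\begin{proof}
We have $a\Pi_j\preceq Z_jZ_j^T\preceq\rho a\Pi_j$ and $a\Pi\preceq ZZ^T\preceq\rho a\Pi$. The claim follows from $ZZ^T=\sum_jZ_jZ_j^T$.
\end{proof}

\begin{lemma}
\label{ustat}
Let $\bm z_1,\dots,\bm z_N$ be independent $\mathrm N(0,I_n)$, let $A_j=I-\bm z_j\bm z_j^T$, and let $1\le L\le N/2$. The average $\Psi$ of $A_{j_1}\cdots A_{j_L}$ over ordered tuples of distinct indices satisfies $\E\|\Psi\|_F^2\le n\{C(n+L)/N\}^L$.
\end{lemma}

\begin{proof}
Two tuples contribute to $\E\tr(\Psi\Psi^T)$ only if one is a permutation of the other. Hence
$$\E\|\Psi\|_F^2=\frac{(N-L)!}{N!}\sum_\pi\E\tr(A_1\cdots A_LA_{\pi(L)}\cdots A_{\pi(1)}),$$
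where $\pi$ runs over the permutations of $\{1,\dots,L\}$. Each $A_j$ appears twice, and $\E(A_j)_{ab}(A_j)_{a'b'}=\mathbf 1(a=a',b=b')+\mathbf 1(a=b',b=a')$. This is also the covariance of $G=(Z+Z^T)/\sqrt2$, where $Z$ is an $n\times n$ standard Gaussian matrix. So the terms of the sum are distinct terms of the Wick expansion of $\E\tr G^{2L}$, all of whose terms are nonnegative. The sum is therefore at most $2^Ln\,\E\|Z\|^{2L}\le n\{C(n+L)\}^L$, by integrating the tail bound of Lemma~\ref{facts}(iii). Finally, $N!/(N-L)!\ge(N/2)^L$.
\end{proof}

\end{document}
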